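\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\title{Optimal Acceleration of Contractions in the Wasserstein Space of Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant distributions of Markov chains and steady states of mean-field models are often fixed points of maps that contract the Wasserstein distance. We determine, up to an absolute constant, how much the Picard iteration can be accelerated when nothing else is known about the map. Over every geodesic base space, the optimal residual after $N$ evaluations is the same as in Hilbert space. In particular, it is $\cO(D/N)$ uniformly in the contraction factor, where $D$ is the initial distance to the fixed point. The bound is global and needs no densities, differentiability or curvature bound. It is attained by a new method, courier mixing, which combines mixtures with displacement interpolation. Both ingredients are needed: mixtures alone cannot beat $N^{-1/2}$, and Riemannian Anderson Mixing with bounded coefficients has no uniform rate at all. For coercive problems, restarts give a linear rate that is independent of the contraction factor.
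\end{abstract}

\section{Introduction}

Many distributions in statistics are defined by an equation $\mu=G(\mu)$, where $G$ is a Markov transition, a step of a gradient flow or a mean-field update. Let $(M,\mathsf d)$ be a complete separable geodesic space, such as $\R^d$, a complete connected Riemannian manifold or a finite connected metric graph. Let $\cP(M)$ be the set of probability measures with finite second moment, with the distance
\[
W_2^2(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int \mathsf d(x,y)^2\,\dd\gamma(x,y),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. We consider maps with
\begin{equation}\label{eq:lip}
W_2(G(\mu),G(\nu))\le\kappa\,W_2(\mu,\nu),\qquad 0<\kappa\le1,
\end{equation}
and measure progress by the residual $r(\mu):=W_2(\mu,G(\mu))$. If a fixed point $\mu_*$ lies at distance $D$ from the initial guess $\mu_0$, then $N$ Picard steps give the residual bound $(1+\kappa)\kappa^ND$. For $\kappa$ near one, this promises almost nothing during the first $1/(1-\kappa)$ steps.

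Aksenov, Eigel and Oster~\cite{AEO} proposed to accelerate such iterations by using the Wasserstein geometry. They adapted Riemannian Anderson Mixing (RAM)~\cite{LB} to Gaussian measures and showed that, for smooth maps and near a nondegenerate fixed point, it is as fast as Picard up to higher-order terms. They left the case of general measures open, naming unbounded curvature and the vanishing injectivity radius as the obstacles. Neural families of measures are treated in~\cite{AG}.

For the minimization of convex energies, Nesterov-type methods on $\cP(\R^d)$ are now available~\cite{TLG,Ushi,Nyl}. A map satisfying~\eqref{eq:lip}, however, need not come from an energy. The closest work without an energy is that of Bo\c{t}, Dom\'inguez Corella and L\^e~\cite{BDL}. They consider push-forwards $G(\mu)=(B_\mu)_\sharp\mu$ by maps that are nonexpansive along optimal couplings. They prove that an iteration anchored at a Dirac mass converges to a Dirac fixed point, and they obtain the rate $\cO(1/t)$ for a related flow. Maps that add noise lie outside this class.

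\medskip
\textbf{Contributions:}
We solve the worst-case acceleration problem for the whole class~\eqref{eq:lip}, up to an absolute constant. Put
\begin{equation}\label{eq:rho}
\rho_N(\kappa):=\frac{(1+\kappa)\kappa^N}{1+\kappa+\dots+\kappa^N},\qquad\text{so that}\qquad\rho_N(1)=\frac2{N+1}.
\end{equation}

\begin{theorem}[Complexity of Wasserstein contractions (informal statement)]
Let $M$ have at least two points. There is a method that evaluates $G$ at most $N$ times and returns a measure $\hat\mu$ with
\[
W_2(\hat\mu,G(\hat\mu))\le350\,\rho_N(\kappa)\,W_2(\mu_0,\mu_*)
\]
for every $\mu_0\in\cP(M)$ and every map~\eqref{eq:lip} with a fixed point $\mu_*$. No deterministic method satisfies this with a constant below $1$ in place of $350$.
\end{theorem}

The gain over Picard is of order $\min\{N,1/(1-\kappa)\}$. The upper bound is the main result. It also holds within the Gaussian measures, uniformly in dimension and conditioning, and to our knowledge it is new there too. We complement it in three ways.
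\begin{itemize}
\item If the residual is coercive with constant $L$, as assumed in~\cite{AEO}, then $\cO(L^{-1}\log(1/\epsilon))$ evaluations reduce it by a factor $\epsilon$, whatever $\kappa$ is (Theorem~\ref{thm:restart}).
\item The direct extension of RAM to general measures admits no rate that is uniform in $\kappa$ (Proposition~\ref{prop:transport}).
\item For Gaussians in a fixed dimension, the dependence on $1/(1-\kappa)$ can be made logarithmic (Theorem~\ref{thm:gauss}). For general measures this is impossible even on the line (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Limitations:}
The constants are large and have not been optimized, and we report no numerical experiments. Each step solves one optimal transport problem. Without coercivity, the gain concerns the residual and not the distance to $\mu_*$. Theorem~\ref{thm:gauss} counts only evaluations of $G$; its method is not efficient in arithmetic operations.

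\medskip
\textbf{Outline:}
Section~\ref{sec:anchor} recalls anchored iterations. Section~\ref{sec:geom} explains why they do not carry over to measures and constructs a substitute. Section~\ref{sec:main} states the convergence and complexity results. The longer proofs are in the appendix.

\section{Anchored iterations in normed spaces and in spaces with a convex metric}\label{sec:anchor}

In a normed space, Halpern's iteration~\cite{Hal} reads
\[
x_{k+1}=C_{\lambda_k}(G(x_k)),\qquad C_\lambda(y):=\lambda x_0+(1-\lambda)y .
\]
For suitable $\lambda_k$ of order $1/k$, its residual is $\cO(D/N)$~\cite{SS,Lie}. Park and Ryu~\cite{PR} showed that $\rho_N(\kappa)D$ is exactly the optimal residual in Hilbert space. In general normed spaces it is attained within a factor $e^2$~\cite{BCL}. The normed-space argument rests on two estimates:
\begin{align}
\|C_\lambda(y)-C_\lambda(y')\|&\le(1-\lambda)\|y-y'\|,\label{eq:H1}\\
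\|C_\lambda(y)-C_{\lambda'}(y)\|&\le|\lambda-\lambda'|\,\|y-x_0\|.\label{eq:H2}
\end{align}
The first makes successive steps shrink. The second allows the anchor $x_0$ to be removed cheaply. Both hold for geodesic interpolation in CAT(0) spaces and, more generally, in $W$-hyperbolic spaces, where the rate $\cO(1/N)$ persists~\cite{CL}.

In $\cP(\R^d)$ both estimates hold if the anchor is a Dirac mass $\delta_v$, because $C_\lambda$ is then a dilation. This is the anchoring used in~\cite{BDL}. The resulting bound has $W_2(\delta_v,\mu_*)$ in place of $D$. This quantity is at least the standard deviation of $\mu_*$, so the bound gains nothing from a good initial guess or from restarts. On a sphere or a torus, dilations are not available.

\section{The Wasserstein space of arbitrary measures}\label{sec:geom}

\subsection{Geometric notions}

Our upper bounds use only two properties of the space.

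\begin{assumption}\label{ass:space}
$\cX$ is a convex subset of a real vector space, with a metric $W_2$. Any two points are joined by a geodesic. For all finite convex combinations,
\begin{equation}\label{eq:convex}
W_2^2\Big(\sum_j\alpha_j\mu_j,\sum_j\alpha_j\nu_j\Big)\le\sum_j\alpha_jW_2^2(\mu_j,\nu_j).
\end{equation}
\end{assumption}

The space $\cP(M)$ is geodesic~\cite{AGi}, and~\eqref{eq:convex} follows by mixing optimal couplings.

The assumption also holds for centered Gaussians, identified with their covariance matrices. Convex combinations are then taken of the matrices. Recall from~\cite{BJL} that
\begin{equation}\label{eq:BW}
W_2(\Sigma,\Sigma')=\min_{U\text{ orthogonal}}\|\Sigma^{1/2}-\Sigma'^{1/2}U\|_F .
\end{equation}
Moreover, $W_2(AA^T,A'A'^T)\le\|A-A'\|_F$ for all $d\times m$ matrices, since $(AZ,A'Z)$ is a coupling when $Z$ is standard normal. Geodesics are obtained by interpolating optimal factors linearly. Concatenating optimal factors into block rows $(\sqrt{\alpha_j}A_j)_j$ and $(\sqrt{\alpha_j}A_j')_j$ gives~\eqref{eq:convex}. One may use either the positive definite or the positive semidefinite matrices.

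There are thus two candidates for $C_\lambda$. Displacement interpolation satisfies~\eqref{eq:H2}, but positive curvature destroys~\eqref{eq:H1}. The mixture satisfies~\eqref{eq:H1} with the factor $\sqrt{1-\lambda}$, which is good enough, but it satisfies~\eqref{eq:H2} only with $\sqrt{|\lambda-\lambda'|}$.

\subsection{Limits of transport alone and of mixtures alone}

These defects affect whole classes of methods. Call $\mu_0,\dots,\mu_N$ a \emph{transport sequence} if each $\mu_{k+1}$ is the push-forward, by a Borel map, of one of $\mu_0,G(\mu_0),\dots,\mu_k,G(\mu_k)$. Call it a \emph{mixture sequence} if each $\mu_{k+1}$ is a probability measure in the linear span of these measures.

\begin{proposition}\label{prop:transport}
For all $N\ge1$ and $A>0$ there are $\mu_0,\mu_*\in\cP(\R^2)$ at distance $D>0$, a rotation $Q$ preserving $\mu_*$, and $\eta_0\in(0,1)$ with the following property. For $0\le\eta\le\eta_0$ let
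\[
G(\mu)=(1-\eta)Q_\sharp\mu+\eta\mu_*,
\]
which fixes $\mu_*$ and satisfies~\eqref{eq:lip} with $\kappa=\sqrt{1-\eta}$. Then every transport sequence with $W_2(\mu_N,\mu_0)\le AD$ has $r(\mu_N)\ge D\ge r(\mu_0)/2$.
\end{proposition}

The proof is in Appendix~\ref{app:transport}. The proposition applies to RAM, whose update $\mu_{k+1}=(\Id+v_k)_\sharp\mu_k$ is a push-forward. For $\eta=0$, the residual field is $x\mapsto Qx-x$, and the proof shows that its norm in $L^2(\mu_k)$ is $r(\mu_k)$. Suppose that the coefficients, relaxation parameters and vector transports are bounded, as in~\cite{AEO}. Then each step is at most a fixed multiple of the largest step or residual so far. Since $r$ is $2$-Lipschitz, we get $W_2(\mu_N,\mu_0)\le AD$, where $A$ depends only on $N$ and these bounds. Hence no fixed number of RAM steps is guaranteed to reduce the residual by more than half.

\begin{proposition}\label{prop:mixture}
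For every $N$ there are an isometry $G$ of $\cP(\R^{N+2})$ and a measure $\mu_0$ at distance $1$ from a fixed point such that every mixture sequence has $r(\mu_N)\ge\sqrt{2/(N+1)}$.
\end{proposition}

\begin{proof}
Let $G$ be the push-forward by the cyclic shift of the basis $e_0,\dots,e_{N+1}$. It fixes $\delta_0$. Starting from $\mu_0=\delta_{e_0}$, we have $\mu_N=\sum_{j=0}^Np_j\delta_{e_j}$. Distinct basis vectors are at squared distance $2$. With $p_{-1}=p_{N+1}=0$, this gives $r(\mu_N)^2=\sum_{j=0}^{N+1}|p_j-p_{j-1}|\ge2\max_jp_j\ge2/(N+1)$.
\end{proof}

\subsection{Construction of the courier step}

We use a mixture to create contraction and a geodesic to remove the anchor. Every iterate has three components,
\[
\mu_{k+1}=(1-a-b)\,G(\mu_k)+b\,z+a\,\mu_0 .
\]
The weights stay fixed during a \emph{stage} of $T$ steps. The measure $z$, which we call the \emph{courier}, starts at $\mu_0$ and pursues the moving target $G(\mu_k)$. It arrives in the last step of the stage. The anchor weight has then dropped from $a+b$ to $a$, although mass was only ever reassigned between identical components. This avoids the square root in~\eqref{eq:H2}.

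For $z,y\in\cX$ and $g\ge0$, let $\operatorname{Move}(z,y,g)$ be the first point on a geodesic from $z$ to $y$ that lies within distance $g$ of $y$. Any geodesic may be chosen. The point $z^+=\operatorname{Move}(z,y,g)$ satisfies
\begin{equation}\label{eq:move}
W_2(z^+,y)\le g,\qquad W_2(z,z^+)=\max\{W_2(z,y)-g,\,0\}.
\end{equation}
We never compare two geodesics with each other, which is why curvature does not enter.

\section{Courier mixing on Wasserstein space}\label{sec:main}

\subsection{Convergence}

Let $q=7/8$. For a budget $N>125$, let $I$ be the largest integer with $26q^{-I}\le N$. Set $a_0=1$ and
\begin{equation}\label{eq:schedule}
a_i=q^i,\qquad T_i=\big\lceil q^{-\min\{i,\,(3I-i)/2\}}\big\rceil,\qquad i=1,\dots,3I .
\end{equation}
The method is given in Algorithm~\ref{alg}. For $N\le125$ it simply returns $\mu_0$.

\begin{algorithm}[ht]
\caption{Courier mixing}\label{alg}
\begin{algorithmic}[1]
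\REQUIRE $\mu_0\in\cX$ and a budget $N>125$. Set $k=0$.
\FOR{$i=1,\dots,3I$}
\FOR{$t=1,\dots,T_i$}
\STATE $y_k=G(\mu_k)$.
\STATE If $t=1$, set $z=\mu_0$ and $\ell_i=W_2(\mu_0,y_k)$.
\STATE $z\leftarrow\operatorname{Move}\big(z,y_k,(1-t/T_i)\ell_i\big)$.
\STATE $\mu_{k+1}=(1-a_{i-1})y_k+(a_{i-1}-a_i)z+a_i\mu_0$.
\STATE $k\leftarrow k+1$.
\ENDFOR
\ENDFOR
\RETURN $\hat\mu=y_{k-1}$.
\end{algorithmic}
\end{algorithm}

The main estimate compares the output with every point of the space. It does not require a fixed point to exist.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:space} hold, let $G:\cX\to\cX$ satisfy~\eqref{eq:lip} with $\kappa=1$, and let $N\ge1$. Courier mixing evaluates $G$ at most $N$ times. For every $\nu\in\cX$, its output satisfies
\begin{equation}\label{eq:main}
r(\hat\mu)\le\frac{250}{N}\,W_2(\mu_0,\nu)+75\,r(\nu)
\end{equation}
and $W_2(\hat\mu,\nu)\le2W_2(\mu_0,\nu)+Nr(\nu)$.
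\end{theorem}

The proof is in Appendix~\ref{app:main}. The two parts of the schedule have different purposes. During the first $I$ stages the anchor weight is of order $1/k$, as in Halpern's iteration, and the step length falls to $\cO(D/N)$. A remaining weight of order $1/N$ could still contribute $D/\sqrt N$ to the residual. The last $2I$ stages therefore lower it to order $N^{-3}$. Their lengths are proportional to $\sqrt{a_i}$, which makes both their durations and their errors geometric series.

For strict contractions we switch to Picard steps after about $1/(1-\kappa)$ evaluations, as is done in normed spaces; see~\cite{BCL} and the references there.

\begin{corollary}\label{cor:kappa}
Let Assumption~\ref{ass:space} hold, and let $G$ satisfy~\eqref{eq:lip} with a fixed point $\mu_*$. Courier mixing followed by Picard steps, with a split depending only on $N$ and $\kappa$, uses at most $N$ evaluations and achieves
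\[
r(\hat\mu)\le350\,\rho_N(\kappa)\,W_2(\mu_0,\mu_*).
\]
\end{corollary}

Because~\eqref{eq:main} involves the distance from an arbitrary initial guess, the method can be restarted. In Hilbert space this device is used in~\cite{Dia,PR}. Write $\Fix G$ for the set of fixed points.

\begin{assumption}\label{ass:coercive}
$\Fix G$ is nonempty, and there are $L\in(0,2]$ and $\varrho\in(0,\infty]$ such that $L\dist(\mu,\Fix G)\le r(\mu)$ whenever $\dist(\mu,\Fix G)\le\varrho$.
\end{assumption}

Near the fixed point, this follows with $L=L_1$ from the coercivity hypothesis in~\cite[Assumption~4.1]{AEO}. A strict contraction with a fixed point always satisfies it with $L=1-\kappa$ and $\varrho=\infty$, but $L$ can be much larger.

The \emph{restarted method} keeps a point $\mu$ and a budget $n$, initially $\mu_0$ and $128$. It runs courier mixing from $\mu$ with budget $n$. If $r(\hat\mu)\le r(\mu)/2$, it replaces $\mu$ by $\hat\mu$. Otherwise it doubles $n$. It then repeats.

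\begin{theorem}\label{thm:restart}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:coercive} hold, with $\dist(\mu_0,\Fix G)\le\varrho$ and $r(\mu_0)\le L\varrho/2$. For $0<\epsilon<1$, the restarted method reaches a point $\mu$ with
\[
L\dist(\mu,\Fix G)\le r(\mu)\le\epsilon\,r(\mu_0)
\]
after at most $1010\,L^{-1}\big(1+\lceil\log_2(1/\epsilon)\rceil\big)$ evaluations.
\end{theorem}

The restarted method needs neither $L$ nor $\kappa$, and for $\varrho=\infty$ the result is global. Corollary~\ref{cor:kappa} and Theorem~\ref{thm:restart} are proved in Appendix~\ref{app:cor}.

\subsection{Examples of operators}

\subsubsection{Markov transitions}
Let $K$ be a Markov kernel with values in $\cP(M)$ and $W_2(K(x,\cdot),K(y,\cdot))\le\kappa\,\mathsf d(x,y)$. Integrating optimal couplings shows that $G(\mu)=\mu K$ satisfies~\eqref{eq:lip}. Reversibility is not needed. An example is the transition over time $t$ of $\dd X=f(X)\,\dd t+\sqrt2\,\dd B$, where $f$ is Lipschitz and $\langle f(x)-f(y),x-y\rangle\le-\lambda|x-y|^2$. Synchronous coupling gives $\kappa=e^{-\lambda t}$, and Theorem~\ref{thm:main} holds uniformly in $\lambda\ge0$.

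\subsubsection{A mean-field steady state}
Let $m(\mu)$ be the mean of $\mu\in\cP(\R^2)$, and let $Q$ be the rotation by $\omega\in(0,\pi/2]$. The map
\[
G(\mu)=\cN(\kappa Qm(\mu),\Id)
\]
returns the invariant law of the diffusion with drift $\kappa Qm(\mu)-x$. It satisfies~\eqref{eq:lip} and fixes $\mu_*=\cN(0,\Id)$. If $\bar\mu$ is the centered version of $\mu$, then
\[
r(\mu)^2=|1-\kappa e^{\mathrm i\omega}|^2|m(\mu)|^2+W_2^2(\bar\mu,\mu_*)\ge\sin^2\!\omega\;W_2^2(\mu,\mu_*).
\]
The restarted method thus needs $\cO(1/\omega)$ evaluations per digit, for every $\kappa$. A Picard step with relaxation in $[0,1]$ multiplies $|m(\mu)|$ by at least $\kappa\cos(\omega/2)$. As $\kappa\to1$, it needs at least of order $1/\omega^2$ steps per digit.

\subsection{Complexity analysis}

Besides evaluating $G$, a step solves one transport problem and forms one mixture. Only a fixed number of measures is stored, and no vector transport is used. For Gaussians the overhead is $\cO(d^3)$ operations and $\cO(d^2)$ memory. For discrete measures the supports grow, so the following tolerance for compression is useful.

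\begin{remark}\label{rem:inexact}
If $y_k$ is only computed with $W_2(y_k,G(\mu_k))\le\eta$, then~\eqref{eq:main} holds with the additional term $3N\eta$. This is proved at the end of Appendix~\ref{app:main}.
\end{remark}

We turn to the number of evaluations. A \emph{deterministic method} knows $\mu_0$, $\kappa$ and $N$. It chooses each query, and its output, as an arbitrary function of the earlier answers.

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $0<\kappa<1$. Let $\cX=\cP(M)$, where $M$ has at least two points, or let $\cX$ be the centered Gaussians in dimension $d\ge2N+2$. There is $\mu_0\in\cX$ with the following property. For every deterministic method with $N$ evaluations, some map~\eqref{eq:lip} with a fixed point $\mu_*\ne\mu_0$ gives
\[
r(\hat\mu)\ge\rho_N(\kappa)\,W_2(\mu_0,\mu_*).
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, transfers the construction of Park and Ryu~\cite{PR} by a nonexpansive retraction. It shows that Corollary~\ref{cor:kappa} is optimal up to the constant, also for $\kappa=1$ by passing to the limit. Taking $\kappa=1-L$ with $L\le1/2$ gives $r(\hat\mu)\ge L(1-L)^Nr(\mu_0)$. Hence the order $L^{-1}\log(1/\epsilon)$ in Theorem~\ref{thm:restart} is optimal for $\epsilon\le L^2$.

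For Gaussians, the dimension in Theorem~\ref{thm:lower} has to grow with $N$.

\begin{theorem}\label{thm:gauss}
Let $G$ satisfy~\eqref{eq:lip} with $\kappa<1$ on the positive semidefinite $d\times d$ matrices. Suppose that a bound $D\ge W_2(\Sigma_0,\Sigma_*)$ is known for its fixed point $\Sigma_*$, and put $n=d(d+1)/2$. A deterministic method finds $\Sigma$ with $W_2(\Sigma,\Sigma_*)\le\epsilon$ using at most
\[
1+(n+1)\,d^2\ln\Big(1+\frac{8D}{(1-\kappa)^2\epsilon}\Big)
\]
evaluations.
\end{theorem}

The proof, in Appendix~\ref{app:gauss}, adapts the elimination of candidates used for $\ell_p$ norms in~\cite{CLY,HLSW}. Inequality~\eqref{eq:convex} supplies the convexity that it needs.

\section{Conclusion and outlook}

In the worst case, unbounded curvature and a vanishing injectivity radius cost at most a constant factor in the residual of a Wasserstein contraction. They do change the kind of method that is needed, since mass must be both split and transported. It remains open whether the exact constant is larger than in Hilbert space, and whether the guarantee of Theorem~\ref{thm:gauss} can be achieved in polynomial time.

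\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:transport}}\label{app:transport}

We use Asplund's observation~\cite{Asp} that the rotation by $\pi/n$ is $n$-cyclically monotone. Identify $\R^2$ with $\mathbb C$, and choose $n\ge2$ so large that
\begin{equation}\label{eq:n}
2\sin\frac{\pi}{2n}\,\Big(1-\frac{A\pi}{\sqrt3\,n}\Big)>\frac{\pi}{\sqrt3\,n}.
\end{equation}
This is possible because the left side is asymptotic to $\pi/n$. Let $Q$ be multiplication by $e^{\mathrm i\pi/n}$. Let $\mu_0$ be uniform on the $n$th roots of unity, and let $\mu_*$ be uniform on the unit circle. Sending each point of the circle to its nearest root gives $0<D\le\pi/(\sqrt3\,n)$. The Lipschitz bound for $G$ follows from~\eqref{eq:convex}, and it implies $r(\mu_0)\le2D$.

Let $\mathcal U$ be the set of measures $\alpha=\frac1n\sum_{j=1}^n\delta_{z_j}$, with repetitions allowed. By Birkhoff's theorem,
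\[
W_2^2(\alpha,Q_\sharp\alpha)=\min_P\tfrac1n\,|(\Id-e^{\mathrm i\pi/n}P)z|^2,
\]
where $P$ ranges over permutation matrices. The eigenvalues of $P$ are roots of unity of order at most $n$. Hence all eigenvalues of the normal matrix $\Id-e^{\mathrm i\pi/n}P$ have modulus at least $2\sin(\pi/2n)$. The choice $P=\Id$ is therefore optimal, and
\begin{equation}\label{eq:rot}
W_2(\alpha,Q_\sharp\alpha)=2\sin\frac\pi{2n}\;W_2(\alpha,\delta_0)\qquad(\alpha\in\mathcal U).
\end{equation}

Push-forwards preserve $\mathcal U$. By induction, a transport sequence satisfies $\mu_k\ge(1-\eta)^k\alpha_k$ for some $\alpha_k\in\mathcal U$. Suppose that no $\eta_0$ works. Then there are $\eta_j\to0$, with corresponding maps $G_j$, and measures $\nu_j\ge(1-\eta_j)^N\beta_j$ with $\beta_j\in\mathcal U$, such that
\[
W_2(\nu_j,\mu_0)\le AD,\qquad W_2(\nu_j,G_j(\nu_j))<D .
\]
The second moments of $\nu_j$ are bounded, so the atoms of $\beta_j$ are bounded. Along a subsequence, $\beta_j\to\alpha\in\mathcal U$. Then $\nu_j\to\alpha$ and $G_j(\nu_j)\to Q_\sharp\alpha$ narrowly. Lower semicontinuity of $W_2$ gives $W_2(\alpha,Q_\sharp\alpha)\le D$ and $W_2(\alpha,\mu_0)\le AD$. The latter implies $W_2(\alpha,\delta_0)\ge1-AD$. This contradicts~\eqref{eq:n} and~\eqref{eq:rot}. \qed

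\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $D=W_2(\mu_0,\nu)$ and $\varepsilon=r(\nu)$. The triangle inequality gives $r(\mu_0)\le2D+\varepsilon$, which settles the case $N\le125$. Let $N>125$ and put
\[
\tau=q^{-I},\qquad R=3D+N\varepsilon,\qquad b_i=a_{i-1}-a_i .
\]
Then $a_i=7b_i$ and $a_{i-1}=8b_i$. By the maximality of $I$,
\begin{equation}\label{eq:tau}
\tau>\frac{7N}{208}>\frac N{30}>4 .
\end{equation}

\begin{lemma}\label{lem:count}
The number $n=\sum_iT_i$ of evaluations is at most $N$.
\end{lemma}

\begin{proof}
We have $\sqrt q/(1-\sqrt q)<14.5$ and $3/\ln(8/7)<22.5$. Hence
\[
n\le\sum_{i=1}^Iq^{-i}+\tau\sum_{j=1}^{2I}q^{j/2}+3I\le8(\tau-1)+14.5(\tau-1)+22.5\ln\tau .
\]
Since $\ln\tau-1\le e^{-2}\tau$, this is at most $22.5(1+e^{-2})\tau<26\tau\le N$.
\end{proof}

Balls need not be geodesically convex, so the courier may move away from $\nu$. The anchor is heavy enough to compensate.

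\begin{lemma}\label{lem:bounded}
For $0\le k<n$ we have $W_2(y_k,\nu)\le2D+N\varepsilon$ and $W_2(\mu_0,y_k)\le R$. In particular, $\ell_i\le R$ for all $i$.
\end{lemma}

\begin{proof}
Let $E_k=2D+k\varepsilon$. We show by induction that $W_2(\mu_k,\nu)\le E_k$. This holds for $k=0$. Assume it for all indices up to $k$, and write $E=E_{k+1}$, so that $D\le E/2$. For $j\le k$,
\[
W_2(y_j,\nu)\le W_2(G(\mu_j),G(\nu))+\varepsilon\le E_{j+1}\le E .
\]
Let step $k$ belong to stage $i$. Then $\ell_i\le D+E\le3E/2$. After its move, the courier is within $\ell_i$ of $y_k$, and hence within $5E/2$ of $\nu$. By~\eqref{eq:convex},
\[
W_2^2(\mu_{k+1},\nu)\le(1-8b_i)E^2+b_i\,\frac{25E^2}4+7b_i\,\frac{E^2}4=E^2 .
\]
This completes the induction. The claims follow because $E_{k+1}\le2D+N\varepsilon$ by Lemma~\ref{lem:count}.
\end{proof}

Set $\mu_{-1}=\mu_0$, $y_{-1}=y_0$ and $s_k=W_2(\mu_k,\mu_{k-1})$. Then $s_0=0$ and $W_2(y_k,y_{k-1})\le s_k$.

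\begin{lemma}\label{lem:step}
If step $k$ belongs to stage $i$, then
\begin{equation}\label{eq:step}
s_{k+1}^2\le(1-8b_i)s_k^2+b_i\Big(s_k+\frac R{T_i}\Big)^2\le\Big(1-\frac{a_i}2\Big)s_k^2+\frac{a_iR^2}{5T_i^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z^-$ and $z^+$ be the courier just before and just after its move in step $k$. We claim that
\begin{align*}
\mu_k&=(1-8b_i)\,y_{k-1}+b_iz^-+7b_i\mu_0,\\
\mu_{k+1}&=(1-8b_i)\,y_k+b_iz^++7b_i\mu_0 .
\end{align*}
Only the first line for $t=1$ needs justification. In that case $z^-=\mu_0$. If $i=1$, the line holds because $8b_1=1$. If $i>1$, the previous courier has arrived at $y_{k-1}$. Hence $\mu_k=(1-a_{i-1})y_{k-1}+a_{i-1}\mu_0$, as required.

For $t=1$, \eqref{eq:move} gives $W_2(z^-,z^+)=\ell_i/T_i$. For $t>1$,
\[
W_2(z^-,y_k)\le W_2(z^-,y_{k-1})+s_k\le\Big(1-\frac{t-1}{T_i}\Big)\ell_i+s_k .
\]
In both cases, \eqref{eq:move} and Lemma~\ref{lem:bounded} give $W_2(z^-,z^+)\le s_k+R/T_i$. Applying~\eqref{eq:convex} to the two mixtures proves the first inequality. The second follows from $(s+h)^2\le\frac92s^2+\frac97h^2$, from $b_i=a_i/7$, and from $9/49<1/5$.
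\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_i=s_{T_1+\dots+T_i}^2$, with $S_0=0$. Iterating~\eqref{eq:step} over stage $i$ gives
\[
S_i\le e^{-a_iT_i/2}S_{i-1}+\frac{a_iR^2}{5T_i}.
\]
For $i\le I$ we have $a_iT_i\ge1$. Since $e^{-1/2}(8/7)^2<4/5$, induction gives $S_i\le a_i^2R^2$. In particular, $S_I\le R^2/\tau^2$.

For $i=I+j$ with $1\le j\le2I$, we have $a_i=q^j/\tau$ and $T_i\ge\tau q^{j/2}$. Hence
\[
s_n^2=S_{3I}\le\frac{R^2}{\tau^2}\Big(1+\frac15\sum_{j\ge1}q^{j/2}\Big)\le\frac{4R^2}{\tau^2}.
\]
After the last stage, $\mu_n=(1-\tau^{-3})y_{n-1}+\tau^{-3}\mu_0$. By~\eqref{eq:convex} and~\eqref{eq:tau}, $W_2(\mu_n,y_{n-1})\le\tau^{-3/2}R\le R/(2\tau)$. Since $\hat\mu=y_{n-1}=G(\mu_{n-1})$, we conclude that
\[
r(\hat\mu)\le W_2(\mu_{n-1},y_{n-1})\le s_n+\frac R{2\tau}\le\frac{5R}{2\tau}\le\frac{75R}N=\frac{225D}N+75\varepsilon .
\]
The bound on $W_2(\hat\mu,\nu)$ is contained in Lemma~\ref{lem:bounded}.
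\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:inexact}]
We may assume $N>125$. Lemma~\ref{lem:bounded} holds with $\varepsilon+\eta$ in place of $\varepsilon$, also in the definition of $R$. Write the first inequality of~\eqref{eq:step} as $s_{k+1}\le F_k(s_k)$. The function $F_k$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. With inexact evaluations, the same proof gives $s_{k+1}\le F_k(s_k+2\eta)$. Hence $s_k\le\sigma_k+2k\eta$, where $\sigma_0=0$ and $\sigma_{k+1}=F_k(\sigma_k)$. The preceding argument shows $\sigma_n\le2R/\tau$. Finally, $r(\hat\mu)\le\eta+W_2(\mu_{n-1},y_{n-1})$. The additional terms total at most $(2N+76)\eta\le3N\eta$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:kappa} and Theorem~\ref{thm:restart}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Let $D=W_2(\mu_0,\mu_*)$ and $H=\sum_{j=0}^N\kappa^j$. We have $r(\mu_0)\le(1+\kappa)D$ and $r(G(\mu))\le\kappa r(\mu)$. If $H\le350$, use only Picard steps. The residual is then at most $(1+\kappa)\kappa^ND=H\rho_N(\kappa)D$.

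If $H>350$, then $\kappa>0.99$. Put $m=\lfloor H\rfloor-1$, so that $0.99H\le m\le N$. For $\kappa<1$ we have $m\le\kappa/(1-\kappa)$, which implies $\kappa^{-m}\le e$. The last bound also holds for $\kappa=1$. Run courier mixing with budget $m$, followed by $N-m$ Picard steps. By Theorem~\ref{thm:main} with $\nu=\mu_*$, the residual is at most
\[
\frac{250\,\kappa^{N-m}D}m\le\frac{250\,e}{0.99\cdot1.99}\,\rho_N(\kappa)D\le350\,\rho_N(\kappa)D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Suppose the current point satisfies $\dist(\mu,\Fix G)\le\varrho$ and $r(\mu)\le L\varrho/2$. Then $\dist(\mu,\Fix G)\le r(\mu)/L\le\varrho/2$. Taking the infimum over fixed points in Theorem~\ref{thm:main} gives
\[
\dist(\hat\mu,\Fix G)\le\varrho,\qquad r(\hat\mu)\le\frac{250}{Ln}\,r(\mu).
\]
Thus accepted points inherit both conditions, and every run with $n\ge500/L$ is accepted. The budget therefore never exceeds $1000/L$.

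A run and its test cost at most $n+1$ evaluations. The rejected runs have doubling budgets between $128$ and $500/L$. Together with the initial evaluation of $r(\mu_0)$, they cost at most $\frac{129}{128}\cdot\frac{1000}L+1\le\frac{1010}L$. Each accepted run also costs at most $1010/L$, and $\lceil\log_2(1/\epsilon)\rceil$ of them suffice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=2N+2$.

\begin{lemma}
There are a closed ball $B\subset\R^n$ of radius $\delta>0$ about the origin and $1$-Lipschitz maps $\Psi:B\to\cX$ and $\Phi:\cX\to\R^n$ with $\Phi\circ\Psi=\Id$. In particular, $\Psi$ is isometric.
\end{lemma}

\begin{proof}
For $\cP(M)$, take a unit-speed geodesic $\gamma:[0,l]\to M$ with $l>0$. The function $f=\mathsf d(\gamma(0),\cdot)$ is $1$-Lipschitz and satisfies $f(\gamma(t))=t$. Let $F_\mu^{-1}$ be the quantile function of $f_\sharp\mu$. Put $t_j=(j-\frac12)l/n$ and $\delta=l/(2n^{3/2})$, and define
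\[
\Psi(x)=\frac1n\sum_{j=1}^n\delta_{\gamma(t_j+\sqrt n\,x_j)},\qquad
\Phi(\mu)_j=\sqrt n\int_{(j-1)/n}^{j/n}\big(F_\mu^{-1}(u)-t_j\big)\,\dd u .
\]
For $x\in B$, the numbers $t_j+\sqrt n\,x_j$ lie in $[0,l]$ and are nondecreasing in $j$. Hence $\Phi\circ\Psi=\Id$. Matching atoms by index shows that $\Psi$ is $1$-Lipschitz. By the Cauchy--Schwarz inequality,
\[
|\Phi(\mu)-\Phi(\nu)|\le\|F_\mu^{-1}-F_\nu^{-1}\|_{L^2(0,1)}=W_2(f_\sharp\mu,f_\sharp\nu)\le W_2(\mu,\nu).
\]

For Gaussians, take $\delta=1/2$ and
\[
\Psi(x)=\operatorname{diag}\big((1+x_1)^2,\dots,(1+x_n)^2,1,\dots,1\big),\qquad\Phi(\Sigma)_j=\sqrt{\Sigma_{jj}}-1 .
\]
Both maps are $1$-Lipschitz by~\eqref{eq:BW}, since $\sqrt{\Sigma_{jj}}$ is the norm of the $j$th row of any factor of $\Sigma$.
\end{proof}

Let $\mu_0=\Psi(0)$ and $c=(1-\kappa)\delta/2$, and let $P_B$ be the projection onto $B$. For orthonormal vectors $u_0,\dots,u_N\in\R^n$, define
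\[
T(x)=cu_0+\kappa\sum_{j=0}^{N-1}\langle x,u_j\rangle u_{j+1}-\kappa\langle x,u_N\rangle u_0,\qquad G=\Psi\circ T\circ P_B\circ\Phi .
\]
On $B$ we have $|T(x)|\le c+\kappa\delta=\delta-c$. So $G$ is well defined, and it satisfies~\eqref{eq:lip}. Its fixed point is $\mu_*=\Psi(x_*)$, where $x_*=c(1+\kappa^{N+1})^{-1}\sum_{j=0}^N\kappa^ju_j$. With $S=\sum_{j=0}^N\kappa^{2j}$, this gives
\begin{equation}\label{eq:lowerD}
W_2(\mu_0,\mu_*)=\frac{c\sqrt S}{1+\kappa^{N+1}},\qquad\rho_N(\kappa)\,W_2(\mu_0,\mu_*)=\frac{c\kappa^N}{\sqrt S}.
\end{equation}

We choose the vectors $u_j$ while the method runs. Let $x_0,\dots,x_{N-1}$ be the images of its queries under $P_B\circ\Phi$, and let $x_N$ be the image of its output. Once $x_j$ is known, choose a unit vector $u_j$ orthogonal to $x_0,\dots,x_j$ and $u_0,\dots,u_{j-1}$. There are at most $2N+1<n$ constraints. For $j<N$, the value
\[
T(x_j)=cu_0+\kappa\sum_{i<j}\langle x_j,u_i\rangle u_{i+1}
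\]
depends only on vectors already chosen. All answers are therefore consistent with the final map $G$.

Let $w=\Phi(\hat\mu)$. Then $r(\hat\mu)\ge|w-T(x_N)|$. If $w\notin B$, this is at least $c\ge c\kappa^N/\sqrt S$. If $w\in B$, then $w=x_N$ is orthogonal to $u_N$, and the following sum telescopes:
\[
\sum_{j=0}^N\kappa^{N-j}\langle T(w)-w,u_j\rangle=c\kappa^N .
\]
The Cauchy--Schwarz inequality gives $|T(w)-w|\ge c\kappa^N/\sqrt S$. In both cases~\eqref{eq:lowerD} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We use Greenberg's theorem~\cite{Gre} in the following form. \emph{Let $f_1,\dots,f_m$ be continuous convex functions on a nonempty compact convex set $K\subset\R^n$. Then there is $x\in K$ such that, for every $y\in K$, the inequality $f_j(y)<f_j(x)$ holds for at most $nm/(n+1)$ indices $j$.}

Let $B_s$ be the closed $W_2$-ball of radius $s$ about $\Sigma_0$. By~\eqref{eq:BW}, it is the image of the Frobenius ball of radius $s$ about $\Sigma_0^{1/2}$ under the $1$-Lipschitz map $A\mapsto AA^T$. Thus it is compact, and it is convex by~\eqref{eq:convex}. Put $\delta=(1-\kappa)^2\epsilon/4$. The same representation gives a $\delta$-net $\mathcal S\subset B_D$ with at most $(1+2D/\delta)^{d^2}$ elements. Some $Q_*\in\mathcal S$ lies within $\delta$ of $\Sigma_*$.

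In each round, apply Greenberg's theorem on $K=B_{4D}$ to the convex functions $W_2^2(\cdot,Q)$, $Q\in\mathcal S$. Evaluate $G$ at the resulting point $\Sigma$. If $r(\Sigma)\le(1-\kappa)\epsilon$, stop, since then $W_2(\Sigma,\Sigma_*)\le\epsilon$. Otherwise, keep only those $Q\in\mathcal S$ with $W_2(G(\Sigma),Q)<W_2(\Sigma,Q)$.

The point $Q_*$ is never discarded. Indeed, if we do not stop, then $(1-\kappa)W_2(\Sigma,\Sigma_*)\ge(1-\kappa)r(\Sigma)/2>2\delta$. Hence
\[
W_2(G(\Sigma),Q_*)\le\kappa W_2(\Sigma,\Sigma_*)+\delta<W_2(\Sigma,\Sigma_*)-\delta\le W_2(\Sigma,Q_*).
\]

Next, $\Sigma\in B_{2D}$, because otherwise every $Q\in\mathcal S$ would be strictly closer to $\Sigma_0$ than to $\Sigma$. It follows that $W_2(G(\Sigma),\Sigma_0)\le W_2(\Sigma,\Sigma_*)+D\le4D$, so $G(\Sigma)\in K$. By the choice of $\Sigma$, each round that does not stop keeps at most the fraction $n/(n+1)$ of the candidates. Since $Q_*$ remains, there are at most $(n+1)d^2\ln(1+2D/\delta)$ such rounds. \qed

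\end{document}
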